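# DIFFUSION SAMPLING BEYOND GAUSSIAN NOISE: A SQUARE-ROOT DEPTH BARRIER AND A ONE-ROUND EXCEPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian diffusion can sample a general $n$-dimensional target in $\widetilde O(\sqrt n)$ adaptive rounds of denoiser queries. We ask whether corrupting the data in another way can do better. Our setting has targets on the cube, polynomially many queries, and denoisers with inverse-polynomial mean-square error. We prove that $\widetilde\Omega(\sqrt n)$ rounds are necessary for every target-independent noising process that corrupts coordinates independently. The same bound holds for every target-independent process, however correlated or nonlinear, whose denoiser can be computed from polynomially many calls to an approximate Gaussian denoiser. Those calls may be fully sequential. Some restriction is necessary: we construct a noising process whose denoiser samples every target in one round, and this denoiser admits no such computation.

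## 1 INTRODUCTION

The latency of a diffusion sampler is governed by how many denoiser calls must wait for earlier ones. For Gaussian noise, Anari et al. (2026) reduced this number to $\widetilde O(\sqrt n)$. Anonymous (2027) obtained the same depth with near-linear work, high accuracy, and only a second-moment assumption. The noise, however, is a design choice. Models have been built on masking, random substitution, blurring, and other corruptions (Austin et al., 2021; Hoogeboom & Salimans, 2023; Bansal et al., 2023), and the choice can change the complexity of sampling (Chen & Wang, 2026). A better process might therefore remove the square root altogether.

We study all processes at once. Let $X\sim\pi$ take values in $\{\pm1\}^n$. A *denoising task* consists of a Markov kernel producing an observation $Y$ from $X$, and a regression target $\varphi(X,Y)\in[-1,1]^M$. Neither may depend on $\pi$. The usual target is $\varphi=X$; higher moments and token indicators are also allowed. The noise level, and any other parameter shown to the denoiser, is part of $Y$. Define

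$$f_\pi(y):=\mathbb E[\varphi(X,Y)\mid Y=y],\qquad \operatorname{err}(g):=\mathbb E\|g(Y)-f_\pi(Y)\|^2 .$$

Thus $\operatorname{err}(g)$ is the excess training loss of a denoiser $g$. A sampler may evaluate $g$ anywhere and use unlimited computation. Queries submitted together form a round.

A task is *coordinatewise* if $Y=(t,Y^1,\dots,Y^n)$, where $t$ is independent of $X$ and, given $t$, the coordinates of $X$ pass through independent channels. These channels may differ from one another.

A *Gaussian oracle* is a family of denoisers $\gamma(t,\cdot)$, $t\ge0$, for $X$ given $\sqrt t\,X+\xi$, where $\xi\sim\mathcal N(0,I_n)$. Its error is $\sup_t(1+t)\operatorname{err}(\gamma(t,\cdot))$. A task is *tractable at error $e$* if some procedure, for every target, converts every Gaussian oracle of error at most $n^{-a}$ into a denoiser of error at most $e$. Here $a$ is a constant, and the procedure may make $\operatorname{poly}(n)$ adaptive calls per evaluation.

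A lower bound for Gaussian noise says nothing directly about tractable tasks. One evaluation of the new denoiser may contain enough sequential work to run an entire Gaussian sampler. We show that the training loss cannot force this work to benefit the sampler.

**The three ingredients.** One random target, supported on the cliques of a hidden graph, serves for every task.

**I. A target with hidden rarity levels.** Each block of the sample is a vertex with a random level, which determines how hard that vertex is to find. The noising process cannot see the levels. It therefore cannot place many successive blocks at the threshold of decodability.

**II. A guarded decoder.** Given $y$, the decoder follows plausible cliques but refuses paths on which threshold steps are too frequent. On training data this rule almost never matters. The resulting denoiser is essentially as good as any procedure built from the Gaussian oracle. For coordinatewise noise it is essentially Bayes optimal.

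**III. A per-round progress certificate.** On any queries, including atypical ones, the guard limits a round to polylogarithmically many new vertices of any one clique. A sample contains $\widetilde\Omega(\sqrt n)$ vertices.

Section 2 states the results and derives the main theorem from three propositions. Section 3 discusses earlier work. The remaining proofs follow the references.

## 2 CONSTRUCTION AND PROOF OF THE MAIN THEOREM

Logarithms are in base two unless written $\ln$.

**Theorem 2.1 (Main theorem).** *There is a universal $c>0$ such that the following holds whenever $n\ge2$, $m\ge\log n$, and $R_0:=c\sqrt n/m^{14}\ge1$. There is a random target $\pi$ on $\{\pm1\}^n$ with a Gaussian oracle $\gamma$ of expected error at most $2^{-m}$. For every denoising task with $M\le2^m$, this instance has a denoiser $g$ with three properties.*

1. *Every randomized sampler making at most $2^m$ queries to $g$ in at most $R_0$ rounds satisfies*
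$$\mathbb P(\operatorname{sign}X_{\rm out}\in\operatorname{supp}\pi)\le2^{-m}.$$
2. *Every procedure $F^\gamma$ making at most $2^m$ adaptive calls to $\gamma$ per evaluation satisfies*
$$\mathbb E\operatorname{err}(g)\le\mathbb E\operatorname{err}(F^\gamma)+2^{-m}.$$
3. *If the task is coordinatewise, then $\mathbb E\operatorname{err}(g)\le2^{-m}$.*

*Probabilities and expectations include the random instance. The sampler and $F$ know its distribution but not its realization.*

**Corollary 2.2 (Square-root barrier).** *Let $M\le\operatorname{poly}(n)$, $e\ge1/\operatorname{poly}(n)$, and $0\le\delta\le1/(4\ln n)$. Suppose a task is coordinatewise or tractable at error $e$. Suppose also that, for every target and every denoiser of error at most $4e$, a sampler uses $\operatorname{poly}(n)$ expected queries and is within total variation $0.9$ of $\pi*\mathcal N(0,\delta I_n)$. Then its worst-case expected depth is $\Omega(\sqrt n/\log^{14}n)$.*

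The hypothesis on the task cannot be dropped.

**Theorem 2.3 (One-round exception).** *There is a universal $C$ such that, for every $n$ and $0<\varepsilon<1/2$, some task with $\varphi=X$ has the following property. For every target $\pi$ on $\{\pm1\}^n$ and every denoiser of error at most $(\varepsilon/n)^C$, one round of $\operatorname{poly}(n/\varepsilon)$ queries suffices to sample within total variation $\varepsilon$ of $\pi$. The noising process and the sampler run in time $\operatorname{poly}(n/\varepsilon)$.*

By Corollary 2.2, for fixed $\varepsilon$ this task is not tractable at error $(\varepsilon/n)^C/4$. Theorem 2.3 is proved in Appendix E.

### 2.1 FROM A RANDOM GRAPH TO THE GUARDED DENOISER

Fix a sufficiently large universal constant $A$, and set

$$h=\lceil Am\rceil,\qquad K=\Big\lfloor\frac{\sqrt{n/2}}{h^9}\Big\rfloor,\qquad q=\frac1{Kh^{17}},\qquad J=Kh^{18},\qquad \lambda=2J.$$

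Form $K$ blocks of $\lambda$ coordinates, and fix the unused coordinates to $+1$.

**The target.** A vertex is a triple $v=(i,w,\rho)$, with block $i\in[K]$, word $w\in\{\pm1\}^\lambda$, and level $\rho\in\{h,\dots,h+J\}$. In the null graph $G_0$, vertex $v$ is present with probability $2^{-\rho}$. Each pair of vertices is an edge with probability $2^{-h}$. All these variables are independent. A *clique* is a set of present, pairwise adjacent vertices. We write $G_0\cup[a]$ for the graph in which the vertex set $a$ is forced to be a clique.

Independently of $G_0$, draw independent vertices $Z_i=(i,X_i,\rho_i)$. The word $X_i$ is uniform. The level is independent of the word and equals $\max\{h,h+J-\zeta_i\}$, where $\mathbb P(\zeta_i=k)=q(1-q)^k$ for $k\ge0$. Set

$$G:=G_0\cup[Z],\qquad \pi:=\operatorname{Law}(X\mid G).$$

The random instance is $G$. The support of $\pi$ consists of the concatenated words of cliques having one vertex in each block.

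Given a task, draw $Y$ from $X$. Then $f_\pi(Y)=\mathbb E[\varphi\mid Y,G]$, so any denoiser $F$ depending on $G$ has

$$\mathbb E\operatorname{err}(F)=\mathbb E\|\varphi-F\|^2-\mathbb E\|\varphi-f_\pi\|^2. \tag{1}$$

**Probes.** A *probe algorithm* maintains a set $D$ of found vertices, initially empty. A probe $(b,v)$ has a *base* $b\subseteq D$ and a vertex $v\notin D$. It succeeds if $v$ is present and adjacent to all of $b$. On success, $v$ joins $D$ and all its edges to $D$ are revealed. The probe's *price* is

$$p(b,v):=2^{-\rho(v)-h|b|}.$$

An algorithm has *budget* $T$ if its total price never exceeds $T$. Several algorithms can be merged by skipping probes of vertices already found, whose outcomes are known. Their budgets then add.

**The guide tree.** Choose $\Delta\in\{2h^2,9h^4\}$, and set

$$L=3\Delta h,\qquad \Gamma=2^{10}hL^2,\qquad N=2^{hL},\qquad d=64L.$$

For every $y$, fix a version $\mu_y$ of $\operatorname{Law}(Z\mid Y=y)$. This posterior does not use the graph.

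A node of the guide is a sequence $s=(v_1,\dots,v_k)$ of vertices from distinct blocks, together with an event $E_s$ of positive $\mu_y$-probability. The root is the empty sequence and the sure event. For $v=(i,w,\rho)$ in an unused block, define its *score*

$$\sigma_s(v):=\log\mu_y(X_i=w\mid E_s)+\rho+hk.$$

Rank vertices by decreasing score, breaking ties in a fixed order. If $\sigma_s(v)\ge-\Delta$, let $E_{sv}$ be the event that $E_s$ holds and $v$ is the best-ranked remaining vertex of $Z$. When this event has positive probability, $sv$ is a child of $s$.

The sample $Z$ follows a path down this tree. It stops at a node $s^*$ when no remaining vertex has score at least $-\Delta$. We also use $s^*$ for the corresponding vertex set, and put $G^*:=G_0\cup[s^*]$.

**The guard.** A step is *firm* if its score is at least $\Gamma$, and *marginal* otherwise. A node is *admissible* if every stretch of at most $L$ consecutive steps on its path has fewer than $h$ marginal steps.

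> **Algorithm 1: Guarded decoder**
>
> *Input:* $y$ and probe access to a graph. The anchor starts at the root.
>
> 1. Visit all admissible descendants of the anchor, at distance at most $L$, that are cliques. To expand a visited node $s$, probe $(s,v)$ for each admissible child $sv$ with $v$ not yet found.
> 2. If no visited descendant is at distance exactly $L$, halt.
> 3. Otherwise move the anchor to its best-ranked child leading to such a descendant, and repeat.
>
> Halt immediately if the total number of visits reaches $N$.

Let $\tau(y,G)$ be the transcript of probes and answers. The denoiser is

$$g(y):=\mathbb E[\varphi(X,Y)\mid Y=y,\ \tau(Y,G)],$$

evaluated at the transcript $\tau(y,G)$. It is zero if that transcript has conditional probability zero.

### 2.2 WHY THE CONSTRUCTION WORKS

**Comparison with other denoisers.** The decoder finds all of $s^*$ with high probability. A competitor with a limited budget finds no planted vertex outside $s^*$. Everything else the competitor sees can be simulated from the decoder's transcript.

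**Proposition 2.4.** *Take $\Delta=9h^4$. For every task and every probe algorithm $F$ with budget $2^{8h^4}$,*
$$\mathbb E\operatorname{err}(g)\le\mathbb E\operatorname{err}(F)+O(Mn2^{-h}).$$

**Coordinatewise accuracy.** Under independent noise, the random levels spread out the scores of the undecoded blocks. No group of them is jointly detectable, even with unlimited access to the graph.

**Proposition 2.5.** *For a coordinatewise task and either value of $\Delta$, $\mathbb E\operatorname{err}(g)=O(Mn2^{-h})$.*

**Progress control.** A firm step has very few candidates, so it almost never produces an unknown vertex. Most steps of an admissible path must therefore use vertices found much earlier. These are unlikely to be adjacent to many new ones.

**Proposition 2.6.** *Take any task and either value of $\Delta$. If a sampler makes at most $2^m$ queries to $g$ in at most $R$ rounds, where $32d(R+1)\le K$, then $\mathbb P(\operatorname{sign}X_{\rm out}\in\operatorname{supp}\pi)\le2^{1-h/2}$.*

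### 2.3 PROOF OF THE MAIN THEOREM

*Proof of Theorem 2.1.* We first build $\gamma$. Consider the coordinatewise task $Y=(t,\sqrt tX+\xi)$, with $\sqrt t$ uniform on a grid of spacing $2^{-h/10}$ in $[0,\sqrt h]$. Use its guarded denoiser with $\Delta=2h^2$. For $t\le h$, let $\gamma$ answer with this denoiser at the nearest grid point. For $t>h$, let it return $\operatorname{sign}y$.

By Proposition 2.5, the errors at the grid points have expected sum $O(\sqrt h\,2^{h/10}n^22^{-h})$. Moving to the nearest grid point changes the joint law of data and observation by at most $\sqrt n\,2^{-h/10}$ in total variation. This changes the loss of any $[-1,1]^n$-valued rule, and hence the optimal loss, by at most $4n^{3/2}2^{-h/10}$. For $t>h$, the loss of the sign rule is at most $4ne^{-t/2}$. For large $A$, the expected error of $\gamma$ is therefore at most $2^{-m}$.

By (2) in Appendix A, one call to $\gamma$ has budget at most $Nn2^\Delta\le2^{7h^4}$. Thus $F^\gamma$ is a probe algorithm with budget $2^{8h^4}$.

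For the given task, take $g$ with $\Delta=9h^4$. Propositions 2.4 and 2.5 give properties 2 and 3. Since $d=O(h^5)$, a sufficiently small $c$ ensures $32d(R_0+1)\le K$. Proposition 2.6 gives property 1. □

*Proof of Corollary 2.2.* Stop the sampler at 40 times its bounds on expected queries and expected depth. Its total-variation error becomes at most $0.95$. Apply Theorem 2.1 with $m$ a sufficiently large multiple of $\log n$.

In the coordinatewise case, $\mathbb E\operatorname{err}(g)\le2e$. In the tractable case, $\gamma$ misses the required accuracy with probability at most $n^a2^{-m}$. Clip the procedure's output to $[-1,1]^M$. Property 2 gives $\mathbb E\operatorname{err}(g)\le e+(4Mn^a+1)2^{-m}\le2e$.

Suppose the truncated depth is at most $R_0$. By Markov's inequality, some instance has $\operatorname{err}(g)\le4e$ and success probability at most $4\cdot2^{-m}$. A draw from $\pi*\mathcal N(0,\delta I_n)$ has its sign vector in $\operatorname{supp}\pi$ with probability at least $1-1/n$. For large $n$, this contradicts the total-variation guarantee. □

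## 3 RELATED WORK

**Parallel upper bounds.** Anari et al. (2026) attain square-root depth for both Gaussian denoisers and conditional marginals. Anonymous (2027), the starting point of this paper, improves the Gaussian result in work and generality and notes the absence of a matching lower bound. That paper's *causal guard* enforces a budget on every path while rarely intervening on the true one. We borrow this principle and use it in the adversary's denoiser. Chen et al. (2026) show that $\widetilde O(\sqrt n)$ sequential queries suffice with inverse-polynomially accurate Gaussian scores.

**Lower bounds.** Anari et al. (2024) prove a round lower bound for exact conditional marginals, in the tradition of parallel search (Karp et al., 1988). Xun & Price (2026) bound the total number of approximate Gaussian score queries. Kou & Wang (2026) prove polynomial round lower bounds for approximate Gaussian scores. Chen & Wang (2026) separate masked diffusion from uniform and Gaussian diffusion on random codes. Each of these results concerns specified noising processes, whereas Theorem 2.1 quantifies over all of them.

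*Table 1: Selected guarantees with polynomially many queries.*

| Result | Noise | Denoiser | Bound |
|---|---|---|---|
| Anonymous (2027) | Gaussian | exact | $\widetilde O(\sqrt n)$ rounds |
| Chen et al. (2026) | Gaussian | approximate | $\widetilde O(\sqrt n)$ queries |
| Anari et al. (2024) | masking | exact | $\widetilde\Omega(n^{1/3})$ rounds |
| Xun & Price (2026) | Gaussian | approximate | $\widetilde\Omega(\sqrt n)$ queries |
| Corollary 2.2 | any coordinatewise or tractable | approximate | $\widetilde\Omega(\sqrt n)$ rounds |
| Theorem 2.3 | random hashing | approximate | one round |

**Techniques.** Finding cliques with limited adaptivity was studied by Feige et al. (2020). Transferring events from a null model to a planted one is related to the planting arguments of Achlioptas & Coja-Oghlan (2008). Learning all likely oracle queries and simulating the rest comes from black-box separations (Impagliazzo & Rudich, 1989; Barak & Mahmoody-Ghidary, 2009). Theorem 2.3 adapts isolation and sampling by hashing (Valiant & Vazirani, 1986; Bellare et al., 2000) to posterior means with average-case error.

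## 4 LIMITATIONS AND CONCLUSION

The lower bounds concern approximate denoisers; we make no claim for exact ones. Tractability is an oracle notion, and the hard target has an exponentially long description. Learned encoders and distillation objectives depend on the target and lie outside the model. The logarithmic exponent is not optimized, and the one-round process is not proposed for practical use.

Within this model, changing the noise can collapse the depth to one round. Any polynomial improvement over $\sqrt n$, however, requires dependent noise and a denoiser that polynomially many Gaussian queries cannot compute.

## AI USE STATEMENT

This manuscript was produced by an AI system. Its proofs have not been formally verified.

## A PRELIMINARIES

We treat algorithms as deterministic by conditioning on their coins. The variables *inside* a set $D$ are the presence indicators of its vertices and the edges among them. The variables forced to one in $G_0\cup[a]$ are called *planted*.

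**Lemma A.1 (Conditioning on a transcript).** *Run a probe algorithm on $G_0\cup[a]$, with its input and $a$ fixed. A transcript with found set $D$ fixes the variables inside $D$. For each $v\notin D$, it imposes a decreasing condition on the presence of $v$ and its edges to $D$. It imposes nothing else.*

*Given the transcript, any specified unplanted variables not inside $D$ all equal one with probability at most the product of their original probabilities. This remains true after conditioning other such variables to equal one.*

*Proof.* The outcome of any probe of a vertex in $D$ is determined inside $D$. Every probe of a vertex outside $D$ has failed, which is a decreasing condition of the stated kind. It stays decreasing when some variables are fixed. Now apply the inequality of Harris (1960): for independent bits, an increasing event and a decreasing event are negatively correlated. □

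**Lemma A.2 (Null versus planted graph).** *An event with probability $\beta$ under $G_0$ has probability at most $\sqrt{2\beta}$ under $G$.*

*Proof.* The density of $G$ relative to $G_0$ is
$$\Lambda=\mathbb E_Z\frac{\mathbf 1\{Z\text{ is a clique}\}}{\mathbb P_{G_0}(Z\text{ is a clique})}.$$
Let $I$ be the set of blocks where two independent copies of $Z$ agree. Then
$$\mathbb E\Lambda^2=\mathbb E\,2^{\sum_{i\in I}\rho_i+h\binom{|I|}2}\le\big(1+2^{h+J+hK-\lambda}\big)^K\le2.$$
Cauchy–Schwarz finishes the proof. □

We also record two facts about the guide. For a child $sv$ with $v=(i,w,\rho)$,
$$p(s,v)=2^{-\sigma_s(v)}\mu_y(X_i=w\mid E_s).$$
There are $K(J+1)\le n$ pairs $(i,\rho)$. Hence, at every node,

$$\sum_{\text{children }sv}p(s,v)\le n2^\Delta,\qquad \sum_{\text{firm children }sv}p(s,v)\le n2^{-\Gamma}. \tag{2}$$

The events at any one depth are disjoint, so

$$\sum_s\mu_y(E_s)\le K+1. \tag{3}$$

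## B THE GUARDED DECODER

### B.1 THE GUARD RARELY INTERVENES

Call the level $h$ the *bottom* level. Some $\rho_i$ is at the bottom with probability at most $K(1-q)^J\le K2^{-h}$.

**Lemma B.1 (Levels stay unpredictable).** *Condition on $(X,Y)$ and $E_s$. The levels of the unused blocks are independent, and each takes any specified non-bottom value with probability at most $q$. The same holds after also conditioning on $s^*=s$.*

*Proof.* The levels are independent of one another and of $(X,Y)$. The event $E_s$ fixes the vertices in $s$. It requires each unused vertex to rank below the chosen vertex at each earlier node. For a fixed word, the score increases with the level, so each requirement is an upper bound on one $\rho_i$. Stopping at $s$ adds further upper bounds. Finally, $\mathbb P(\zeta_i=k\mid\zeta_i\ge k_0)\le q$ for all $k,k_0$. □

**Lemma B.2.** *The node $s^*$ is admissible with probability at least $1-2K2^{-h}$.*

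*Proof.* At a given node, at most $\Delta+\Gamma$ levels make a fixed word marginal. By Lemma B.1, the next step is marginal with a non-bottom level with conditional probability at most $Kq(\Delta+\Gamma)$.

There are at most $KL^h$ ways to choose $h$ positions within a stretch of length $L$. Successive conditioning bounds the failure probability by
$$K2^{-h}+K\big(LKq(\Delta+\Gamma)\big)^h.$$
Here $L(\Delta+\Gamma)=O(h^{16})$ and $Kq=h^{-17}$. The expression in parentheses is at most $1/2$ for large $A$. □

### B.2 RECOVERY OF THE TRUE PATH

**Lemma B.3.** *On input $Y$ and either graph $G$ or $G^*$, Algorithm 1 finds every vertex of $s^*$ with probability $1-O(n2^{-h})$.*

*Proof.* Fix $(Y,Z)$ with $s^*$ admissible, and fix a node $s$ on its path. We count the admissible descendants of $s$ that are cliques in $G$. Call a vertex outside $Z$ *false*.

The probability that a descendant is a clique factors over its steps. A false vertex $v$ appended to $s'$ contributes $p(s',v)$. A vertex of $Z$ contributes $2^{-h}$ for each false predecessor. Classify steps into three types. By (2), the sum of the factors at one step is at most:

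- $K$ for a vertex of $Z$, improving to $K2^{-h}$ once a false vertex has appeared;
- $n2^{-\Gamma}$ for a false firm step;
- $n2^\Delta\le2^{2\Delta}$ for a false marginal step.

The third type occurs fewer than $h$ times within $L$ steps. Also, $K2^{-h}$ and $n2^{-\Gamma}$ are at most $1/6$. The expected number of descendants at distance $L$ whose first step is false is therefore at most
$$3^L\,2^{2\Delta h}\,6^{-(L-h)}=2^{-\Delta h}6^h\le2^{-h}.$$
The expected number of all counted descendants within distance $L$, summed over the true path, is at most
$$(K+1)(L+1)(3n)^L2^{2\Delta h}\le2^{-h}N.$$

Except with probability $(K+2)2^{-h}$, no true node has a descendant of the first kind and the total count is below $N$. Both conclusions pass to $G^*$, which is a subgraph of $G$ containing the clique $s^*$.

Suppose the anchor is on the true path. If $s^*$ is within $L$ steps, the exploration finds it. Otherwise the true child leads to a visited descendant at distance $L$. Every child that does so appends a vertex of $Z$, and the true child ranks first among these. The anchor therefore stays on the true path until $s^*$ is found. □

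## C ACCURACY OF THE GUARDED DENOISER

### C.1 ARBITRARY NOISE

**Lemma C.1 (Nothing further is found).** *A probe algorithm with budget $T$, run on $(Y,G)$, finds a vertex of $Z\setminus s^*$ with probability at most $(K+1)T2^{-\Delta}$.*

*Proof.* The runs on $G$ and $G^*$ agree until the first probe $(b,v)$ with $v\in Z\setminus s^*$ succeeds in $G$. At that time $b\cap Z\subseteq s^*$. Hence the run on $G^*$ makes this probe, and $G_0$ contains all edges from $v$ to $b\setminus s^*$.

Fix $y$ and a node $s$. Let $r_s(b,v)$ be the probability that the run on $(y,G_0\cup[s])$ makes the probe $(b,v)$. For $v\notin s$, Lemma A.1 bounds the probability that it does so and that the required edges are present by $r_s(b,v)2^{-h|b\setminus s|}$. This event is independent of $Z$.

If $Z$ stops at $s$ and contains $v\notin s$, then $\sigma_s(v)<-\Delta$. Therefore
$$\mu_y(s^*=s,\ v\in Z)\le\mu_y(E_s)\,2^{-\Delta-\rho(v)-h|s|}.$$
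Since $|s|+|b\setminus s|\ge|b|$, the probability in question is at most
$$2^{-\Delta}\sum_s\mu_y(E_s)\sum_{b,v}r_s(b,v)\,p(b,v).$$
The inner sum is at most $T$. Apply (3). □

**Lemma C.2 (Resampling).** *Let $P$ be $Z$ or $s^*$, and let $H=G_0\cup[P]$. Run a probe algorithm on $(Y,H)$, obtaining transcript $\tau$ and found set $D$. There is a random graph $\widetilde H$ such that:*

- *it is conditionally independent of $Z$ given $(Y,\tau)$;*
- *it agrees with $H$ on all variables not involving $P\setminus D$;*
- *with probability at least $1-K2^{-h}$, no vertex of $P\setminus D$ is present in it.*

*Proof.* Condition on $(Y,Z,\tau)$. By Lemma A.1, the variables not inside $D$ split into independent groups. Each $v\notin D$ has one group, containing its presence indicator and its edges to $D$. Each remaining edge is a group by itself.

Only groups involving $P\setminus D$ contain planted variables. Redraw those groups from their law under $G_0$ conditioned on the same transcript. The resulting graph has the law of $G_0$ conditioned on that transcript, which does not depend on $Z$. By Lemma A.1, each vertex outside $D$ is present with probability at most $2^{-h}$. □

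*Proof of Proposition 2.4.* Clip $F$ to $[-1,1]^M$, which cannot increase its error. Apply Lemma C.2 to Algorithm 1 with $H=G$.

By Lemmas B.3 and C.1, the run of $F$ on $G$ finds no vertex of $Z\setminus D$, except with probability $O(n2^{-h})$. If those vertices are also absent from $\widetilde H$, every probe has the same answer in both graphs. Thus $F(Y,G)=F(Y,\widetilde H)$ with probability $1-O(n2^{-h})$.

The latter is a randomized function of $(Y,\tau)$, and $g$ minimizes squared loss among such functions. All losses are at most $4M$, so (1) gives the claim. □

### C.2 COORDINATEWISE NOISE

**Lemma C.3 (The undecoded blocks are invisible).** *For a coordinatewise task and any measurable real functions with $|\psi|,|F|\le1$,*
$$\big|\mathbb E[\psi(Y,Z)F(Y,G)]-\mathbb E[\psi(Y,Z)F(Y,G^*)]\big|=O(n2^{-h}).$$

*Proof.* Call $Z$ *spread* if, at $s^*$, its $\ell$-th largest remaining score is at most $-\Delta/2-h\ell$ for every $\ell$. This is automatic for $\ell\le h$, because all remaining scores are below $-\Delta$ and $\Delta\ge2h^2$.

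A violation at $\ell>h$ places $\ell$ scores in an interval of length at most $h\ell$. By Lemma B.1, this happens with non-bottom levels with probability at most
$$\binom K\ell(qh\ell)^\ell\le(3Kqh)^\ell\le2^{-\ell}.$$
Hence $Z$ is spread with probability $1-O(n2^{-h})$.

Fix $y$ and $s$, and put $G_s=G_0\cup[s]$. For $z\in E_s$, let $\Lambda_z$ be the density of $G_0\cup[z]$ relative to $G_s$. Let $S$ be the set of spread samples that stop at $s$. Their contribution to the difference is $\mu_y(E_s)\,\mathbb E[F(y,G_s)\Phi(G_s)]$, where
$$\Phi=\mathbb E_{z\sim\mu_y(\cdot\mid E_s)}\big[\mathbf 1_S(z)\,\psi(y,z)\,(\Lambda_z-1)\big].$$
If $z$ and $z'$ agree on exactly the set $I$ of unused blocks, then
$$\mathbb E[\Lambda_z\Lambda_{z'}]=2^{\sum_{i\in I}(\rho_i+h|s|)+h\binom{|I|}2}\ge1.$$

For a coordinatewise task, $\mu_y$ is a product over blocks for almost every $y$. The event $E_s$ is a product set, so conditioning on it preserves independence. Consequently,
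$$\mathbb E\Phi^2\le\max_{z\in S}\sum_{I\ne\varnothing}2^{\sum_{i\in I}\sigma_s(z_i)+h\binom{|I|}2}\le(1+2^{-\Delta/2})^K-1\le2^{-2h}.$$
The middle inequality uses that $z$ is spread. Apply Cauchy–Schwarz and sum over $s$ using (3). □

*Proof of Proposition 2.5.* For a rule $F(y,\text{graph})\in[-1,1]^M$, write $\mathcal L(F)$ and $\mathcal L^*(F)$ for its squared loss on $G$ and on $G^*$. Expanding the square and applying Lemma C.3 to each coordinate gives
$$|\mathcal L(F)-\mathcal L^*(F)|\le\beta,\qquad \beta=O(Mn2^{-h}).$$

Regard $f_\pi$ as such a rule $f$, set to zero where undefined. Let $g^*$ be the conditional mean of $\varphi$ given $Y$ and the decoder's transcript on $G^*$.

Apply Lemma C.2 with $H=G^*$. By Lemma B.3, $\widetilde H=G^*$ with probability $1-O(n2^{-h})$. Thus $\mathcal L^*(g^*)\le\mathcal L^*(f)+O(\beta)$. Since $g$ is the best transcript-based rule on $G$,
$$\mathcal L(g)\le\mathcal L(g^*)\le\mathcal L^*(g^*)+\beta\le\mathcal L^*(f)+O(\beta)\le\mathcal L(f)+O(\beta).$$
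Equation (1) finishes the proof. □

## D THE PER-ROUND PROGRESS CERTIFICATE

We work in $G_0$ and give the sampler the full decoder transcript of each query. Merging the runs makes the interaction a probe algorithm. After the last round, add a round that probes $(\varnothing,(i,w_i,\rho))$ for all $i$ and $\rho$, where $w_i$ is block $i$ of $\operatorname{sign}X_{\rm out}$. At most $2^mN+n\le N^2$ vertices are found.

Call an edge between found vertices *lucky* if its earlier endpoint was not in the base of the probe that found its later endpoint.

**Lemma D.1 (Lucky edges are sparse).** *Fix an integer $u\ge d$ and a probe algorithm on $G_0$ that finds at most $N^2$ vertices. Except with probability $2^{-hu^2/16}$, every set of at most $2u$ found vertices spans fewer than $u^2/4$ lucky edges.*

*Proof.* Number the vertices in order of discovery. Apply Lemma A.1 at each successful probe, before the other edges of the new vertex are revealed. Any specified $r$ pairs of indices are all lucky edges with probability at most $2^{-hr}$. A union bound over index sets and sets of pairs gives
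$$N^{4u}\,2^{2u^2}\,2^{-hu^2/4}\le2^{-hu^2/16},$$
using $u\ge64L$ and $h\ge16$. □

In a given round, call a vertex *old* if it was found in an earlier round, and *new* otherwise.

**Lemma D.2 (One query).** *Except with probability $2^{-2h}$, every node visited in every query contains fewer than $5d$ new vertices.*

*Proof.* Fix a query index. Consider the probe algorithm consisting of all earlier rounds followed by this query alone. This is well defined because the query depends only on earlier rounds. In this proof, discovery times, bases, and lucky edges refer to this algorithm.

*Firm steps use known vertices.* Condition on the transcript when a node becomes the anchor, and let $D$ be the found set at that moment. Count the descendants within $4d$ steps that are cliques and end with a firm step to a vertex outside $D$.

By Lemma A.1, a specified descendant is a clique with probability at most the product of the prices of its steps to vertices outside $D$. By (2), summing over one intermediate step costs at most $|D|+n2^\Delta\le2N^2$. Summing over the last step costs at most $n2^{-\Gamma}$. The expected count is at most
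$$4d\,(2N^2)^{4d}\,n2^{-\Gamma}\le2^{-hL^2}.$$

Assume that no anchor has such a descendant and that the conclusion of Lemma D.1 holds with $u=d$. A union bound over anchors and queries shows that these assumptions fail with probability at most $2^{-2h}$.

*Known vertices limit the new ones.* Let $(v_1,\dots,v_k)$ be a visited node. We may assume $k>4d$. Put $j=k-4d$. Since $4d\ge L$, the prefix $(v_1,\dots,v_j)$ was once the anchor. Let $D$ be the found set when it became the anchor.

Let $V$ be the set of vertices appended by firm steps among the last $4d$ steps. Admissibility gives $|V|\ge2d$. Our first assumption gives $V\subseteq D$, and also $v_1,\dots,v_j\in D$.

Every new vertex of $D$ was found under an earlier anchor. Its base consists of a prefix of $(v_1,\dots,v_j)$ and fewer than $L$ other vertices. In particular, its base contains fewer than $L$ members of $V$.

If $V$ contained $d$ new vertices, they would span at least $\binom d2-dL\ge d^2/4$ lucky edges. This is excluded, so $V$ contains $d$ old vertices. If $v_1,\dots,v_j$ included $d$ new vertices, at least $d(d-L)\ge d^2/4$ of their edges to those old vertices would be lucky. This is also excluded. The node therefore has fewer than $d+4d$ new vertices. □

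*Proof of Proposition 2.6.* Assume the conclusion of Lemma D.2. Apply Lemma D.1 with $u=32d$ to the whole interaction, including the added round. The total failure probability is at most $2^{-h}$.

Each successful probe has a base containing fewer than $5d$ vertices first found in the same round. A clique of $u$ vertices first found in one round would therefore span at least
$$\binom u2-5du\ge u^2/4$$
lucky edges. Hence every clique of found vertices has fewer than $32d(R+1)\le K$ members.

If $\operatorname{sign}X_{\rm out}$ were the word of a clique with one vertex per block, all $K$ of its vertices would be found by the end of the added round. This event thus has probability at most $2^{-h}$ under $G_0$. Lemma A.2 bounds its probability under $G$ by $2^{1-h/2}$. □

## E A ONE-ROUND NOISING PROCESS

This appendix proves Theorem 2.3. For a sufficiently large constant $C_0$, put
$$\eta=(\varepsilon/n)^{C_0},\qquad \theta=\eta^3,\qquad \kappa=1+\Big\lceil n+\log\frac8{\theta\eta}\Big\rceil,$$
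and assume $\operatorname{err}(g)\le\eta^6$. Identify the cube with $\mathbb F_2^n$ when applying matrices.

**The process.** Draw $k$ uniformly from $\{0,\dots,\kappa-1\}$ and $H$ uniformly from $\mathbb F_2^{k\times n}$. With probability $\theta/(1+\theta)$, set $u=HX$. Otherwise draw $u$ uniformly. The observation is $Y=(k,H,u)$.

Write $\bar x=\mathbb EX$, $a_x=\theta2^k\pi(x)$, and $B=\{x:Hx=u\}$. Bayes' rule gives
$$f_\pi(Y)=\frac{\bar x+\sum_{x\in B}a_xx}{1+\sum_{x\in B}a_x}. \tag{4}$$
A *blind query* draws $k,H$ as above and $u$ uniformly. Its law has density at most $2$ relative to the law of $Y$.

**The sampler.** Define
$$\psi(a)=\frac a8\big(1-|\log a-2|\big)_+,\qquad \psi(0)=0.$$
Let $\Psi(r)=\psi(1/r-1)$ for $0<r<1$, and let $\Psi$ be zero elsewhere. This function is Lipschitz, takes values in $[0,1]$, and vanishes outside $[1/9,1/3]$.

In one round, query $g$ at the unique observation with $k=0$, obtaining $\tilde x$. In the same round, make $Q=\lceil16\kappa\theta^{-1}\ln(2/\varepsilon)\rceil$ independent blind queries.

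If $\|\tilde x-\operatorname{sign}\tilde x\|_\infty\le\varepsilon/n$, return $\operatorname{sign}\tilde x$. Otherwise, for each blind answer $g$, accept $\hat x=\operatorname{sign}g$ with probability
$$\Psi\left(\frac{\|\hat x-g\|_\infty}{\|\hat x-\tilde x\|_\infty}\right).$$
Return the first accepted point, or an arbitrary point if there is none.

**Nearly deterministic targets.** The observation with $k=0$ has probability $1/\kappa$, and its posterior mean is $\bar x$. Hence $\|\tilde x-\bar x\|\le\sqrt\kappa\,\eta^3\le\eta$. In the first branch, a union bound over coordinates gives
$$\mathbb P(X\ne\operatorname{sign}\tilde x)\le n(\varepsilon/n+\eta)/2\le\varepsilon,$$
as required. In the second branch, every point of the cube is at $\ell_\infty$ distance at least $\varepsilon/(2n)$ from $\bar x$. We now analyze that branch.

**Isolation.** For a blind query, let $x^\circ$ be a heaviest member of $B$ and let $a$ be its weight, with $a=0$ if $B$ is empty. Call the query *clean* if the other members have total weight at most $\eta$ and $\|g-f_\pi\|_\infty\le\eta$.

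Given $k$, the events $\{x\in B\}$ are pairwise independent, each with probability $2^{-k}$. Therefore
$$\mathbb E\sum_{x\in B}a_x=\theta,\qquad \mathbb E\sum_{x\ne x'\in B}a_xa_{x'}\le\theta^2. \tag{5}$$
If the other members have weight above $\eta$, the second sum exceeds $\eta^2$. By Markov's inequality, a query is unclean with probability at most $\theta^2/\eta^2+2\eta^4=3\theta\eta$.

On a clean query, (4) gives $\|g-f^\circ\|_\infty\le3\eta$, where $f^\circ=(\bar x+ax^\circ)/(1+a)$. For a point $x$ of the cube,
$$|x_j-f_j^\circ|=\frac{|x_j-\bar x_j|+a|x_j-x_j^\circ|}{1+a}.$$
Thus $\|x-f^\circ\|_\infty/\|x-\bar x\|_\infty$ equals $1/(1+a)$ at $x=x^\circ$. At every other point it is at least $\max\{1,a\}/(1+a)\ge1/2$. The ratio computed by the sampler differs from this by $O(n\eta/\varepsilon)$. Moreover, $\hat x=x^\circ$ whenever $a\ge2$.

A clean query can therefore accept only $x^\circ$, and does so with probability
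$$\psi(a)+O(n\eta/\varepsilon)\,\mathbf 1\{a\ge1\}.$$

**The accepted law.** Consider the measure
$$\nu(x):=\mathbb E\big[\mathbf 1\{x\in B\}\psi(a_x)\big]=\frac{\theta\pi(x)}{8\kappa}\sum_{k=0}^{\kappa-1}\big(1-|\log(\theta\pi(x))+k-2|\big)_+ .$$
The sum is at most one, and equals one when $\pi(x)\ge\eta2^{-n}$. Hence $\|\nu-\theta\pi/(8\kappa)\|_1\le\theta\eta$.

By (5), $\mathbb P(a\ge1)\le\theta$. Members of $B$ other than $x^\circ$ contribute at most $\theta^2$ to $\nu$, since $\psi(a_x)\le a_xa$ for them. Unclean queries contribute $O(\theta\eta)$ to the remaining comparison. The subprobability law of the point accepted from one query is consequently within $O(\theta n\eta/\varepsilon)$ of $\theta\pi/(8\kappa)$ in $\ell_1$.

For large $C_0$, its mass is at least $\theta/(16\kappa)$. Its normalization is within total variation $O(\kappa n\eta/\varepsilon)\le\varepsilon/2$ of $\pi$. Some query is accepted with probability at least $1-\varepsilon/2$, and the first accepted point has this normalized law. This proves Theorem 2.3 with $C=6C_0$. □
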